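# Support and Prior Mass of Latent Factor Dependent Dirichlet Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian ordination of microbiome data, each biological sample has a latent vector, and the Gram kernel of these vectors governs the dependence between microbial distributions. Ren, Bacallado, Favaro, Holmes and Trippa proved that this prior has full weak support for finitely many samples when the kernel is positive definite. That hypothesis requires as many factors as samples. We replace it with a necessary and sufficient condition: there must be no finite set of samples in which every vector is a nonnegative combination of the others. For kernels of finite rank, the same condition characterizes full support in the uniform topology over any compact index set. Two factors suffice for any finite number of samples, while for $J$ random directions the threshold is $J/2$ factors. We also find the exact polynomial order of the prior mass near every table of relative abundances when the kernel is positive definite. For singular kernels and samples with disjoint sets of species, the exponent is determined by the convex layers of the latent vectors.

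## 1 Introduction

A microbiome study compares the distributions of Operational Taxonomic Units (OTUs) in many biological samples. Ordination summarizes the comparison by placing the samples in a space of low dimension. Ren et al. (2017) built this geometry into a nonparametric prior. Each sample receives a latent vector, each microbial distribution is marginally a Dirichlet process, and the angles between the vectors control the dependence. An analyst using this prior needs to know whether a small number of factors rules out some collections of distributions, because no amount of data can undo such an exclusion.

Proposition 2 of Ren et al. (2017) gives full weak support for $J$ samples when the Gram matrix is positive definite. The latent vectors must then be linearly independent, so the result does not cover their construction with fewer than $J$ factors unless independent noise is added. Ren et al. (2020) extended the model to covariates and studied identifiability. The other proposition of the original article says that the correlation between two of the random measures does not depend on the set on which they are evaluated. Franzolini et al. (2025) established this property for all multivariate species sampling processes.

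The study of support goes back to Ferguson (1973). Barrientos et al. (2012) gave sufficient conditions for dependent stick-breaking priors, and Iturriaga et al. (2024) extended them to Polish spaces and stronger topologies. These conditions ask that the processes carrying the dependence have finite-dimensional laws with full support, which fails for a Gaussian process with a singular covariance. Full support is also known for other specific constructions (Lijoi et al., 2014; Lee et al., 2024). For mixtures of experts, gates that are linear in a covariate can approximate large classes of conditional distributions (Norets, 2010; Nguyen et al., 2021). Those gates are exponential and can be sharpened by rescaling their coefficients. The gates considered here are homogeneous, and we will see that approximation can fail. Lower bounds on prior mass are available for a single Dirichlet, Pitman–Yor or normalized inverse Gaussian process (Ghosal et al., 2000; Scricciolo, 2012).

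We strengthen the support theorem of Ren et al. (2017) in three ways. We give a necessary and sufficient condition that covers every positive semidefinite kernel. We pass from finitely many samples to uniform approximation over a compact index set. Finally, we replace positivity of the prior mass by its exact order. To our knowledge none of these results has appeared before.

Section 2 defines the prior. Section 3 characterizes full support and draws consequences for the number of factors. Section 4 treats prior mass, and Section 5 concludes. The proofs are in Appendices S1–S4.

## 2 Probability Model

### 2.1 Dependent normalized random measures

Let $\mathcal Z$ be a Polish space of OTUs, and let $G$ be a nonatomic probability measure with support $\mathcal Z$. Samples are labelled by a compact metric space $(\mathcal J,\rho)$, for instance $\{1,\dots,J\}$. Let $\phi$ be a continuous positive semidefinite kernel on $\mathcal J$ with $\phi(t,t)=1$. We write $\phi(s,t)=\langle Y^s,Y^t\rangle$, where the unit vectors $Y^t$ have closed span equal to a Hilbert space $\mathcal H$. The rank $m=\dim\mathcal H$ is the number of factors. We say that the vectors *lie in an open half-space* if some $x\in\mathcal H$ has $\langle x,Y^t\rangle>0$ for all $t$.

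Let $Q$ be a centered Gaussian process with covariance $\phi$, assumed to have continuous paths. When $m<\infty$ this is automatic, since $Q(t)=\langle X,Y^t\rangle$ with $X$ standard normal in $\mathbb R^m$. Fix $\alpha>0$ and $\beta\in[0,1)$, and set
$$\nu(d\sigma)=\alpha\,\sigma^{-1-\beta}(1-\sigma)^{-1/2+\beta}\,d\sigma,\qquad 0<\sigma<1 .$$
Let $(\sigma_i,Q_i,Z_i)_{i\ge1}$ be a Poisson process with intensity $\nu\otimes\mathrm{Law}(Q)\otimes G$. Writing $x^{+2}=\max(x,0)^2$, the prior $\Pi$ of Ren et al. (2017) is defined by
$$M^t=\sum_i\sigma_i\,Q_i(t)^{+2}\,\delta_{Z_i},\qquad P^t=M^t/M^t(\mathcal Z).\tag{1}$$
Each $P^t$ is a normalized generalized Gamma process, and a Dirichlet process when $\beta=0$. The family $(M^t)$ is a compound random measure in the sense of Griffin and Leisen (2017).

### 2.2 Two notions of support

Let $d_{BL}$ be the bounded Lipschitz metric, which metrizes weak convergence. The prior has *full uniform support* if
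$$\Pi\Big(\sup_{t\in\mathcal J}d_{BL}(P^t,F^t)<\epsilon\Big)>0$$
for every $\epsilon>0$ and every weakly continuous family $(F^t)$ of probability measures on $\mathcal Z$. It has *full weak support* if this holds with $\mathcal J$ replaced by each of its finite subsets. For finite $\mathcal J$, both notions coincide with the conclusion of Proposition 2 in Ren et al. (2017).

## 3 Support of the Prior

### 3.1 A necessary and sufficient condition

We call a nonempty finite set $W\subset\mathcal J$ *locked* if there are coefficients $c_{ts}\geq 0$ with
$$Y^t=\sum_{s\in W\setminus\{t\}}c_{ts}Y^s\qquad\text{for every }t\in W.\tag{2}$$
A nonempty finite set $W$ is *positively 2-spanning* if every nonzero $x$ in the span of $\{Y^t:t\in W\}$ has $\langle x,Y^t\rangle>0$ for at least two $t\in W$. This second notion is classical: such configurations are the Gale diagrams of convex polytopes (Marcus, 1981, 1984). The next proposition is our main result.

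**Proposition 1.** *For any $\alpha>0$ and $\beta\in[0,1)$, the following are equivalent.*

*(a) The prior has full weak support.*

*(b) No subset of $\mathcal J$ is locked.*

*(c) The map $t\mapsto Y^t$ is one-to-one, and no subset of $\mathcal J$ is positively 2-spanning.*

*If $m<\infty$, or if the vectors lie in an open half-space, these conditions are also equivalent to the following.*

*(d) The prior has full uniform support.*

Appendix S1 contains the proof. The form of the condition is due to the normalization in (1). A single relation of type (2) bounds $M^t$ by a multiple of the other measures. However, $P^t$ escapes this bound whenever the total mass of $M^t$ is much smaller than theirs. In a locked set, the sample with the largest total mass cannot escape. With $\kappa=\max_t\sum_sc_{ts}$, we show that for disjoint measurable sets $A_t$,
$$\min_{t\in W}P^t(A_t)\le\frac{\kappa^2}{1+\kappa^2}\qquad\text{almost surely.}\tag{3}$$
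For example, five vectors forming a regular pentagon in $\mathbb R^2$ are locked with $\kappa=1+\sqrt5$. The five distributions can then never give probability $0.92$ to five disjoint groups of OTUs.

For $\mathcal J=\{1,\dots,J\}$, condition (b) can be checked with at most $J(J+1)/2$ linear programs. Put $W_0=\mathcal J$ and
$$W_{k+1}=\big\{j\in W_k:\ Y^j\text{ is a nonnegative combination of the }Y^i,\ i\in W_k\setminus\{j\}\big\}.\tag{4}$$
A locked set is contained in every $W_k$, and a nonempty $W_k$ equal to $W_{k+1}$ is locked. Hence (b) holds exactly when $W_J=\emptyset$. In that case we call $d_j=\max\{k:j\in W_k\}$ the *depth* of sample $j$. This is a conic version of convex hull peeling (Barnett, 1976).

### 3.2 The number of latent factors

Proposition 1 shows that full support is compatible with very few factors.

**Corollary 1.**

*(a) If $0\le\phi(s,t)<1$ for all $s\ne t$, the prior has full uniform support.*

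*(b) For every finite $\mathcal J$, some kernel of rank at most two gives full support. For $\mathcal J=[0,1]^p$, the smallest rank of a kernel giving full uniform support is $p+1$.*

*(c) Any $J$ distinct unit vectors of rank at least $J-2$ give full support. For every $J\ge5$, some $J$ distinct unit vectors of rank $J-3$ do not.*

*(d) Let $Y^1,\dots,Y^J$ be independent and uniform on the unit sphere of $\mathbb R^m$, with $J,m\ge2$, and let $w(J,m)=\Pr\{\mathrm{Binomial}(J-1,1/2)<m\}$. The probability that the prior defined by these vectors has full support lies between $w(J,m)$ and $J\,w(J-1,m)$. As $J\to\infty$, it tends to one if $m\ge J/2+\sqrt{J\log J}$ and to zero if $m\le J/2-\sqrt{J\log J}$.*

These claims are verified in Appendix S2.

### 3.3 Kernels of infinite rank

Positive definiteness is therefore not necessary for full support. In the uniform topology it is not sufficient either, so the hypothesis preceding (d) in Proposition 1 cannot be dropped.

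**Proposition 2.** *There is a smooth, stationary, strictly positive definite kernel on the circle for which the prior has full weak support but not full uniform support.*

The kernel is constructed in Appendix S3.

## 4 Prior Mass of Small Neighborhoods

We now take $\beta=0$ and $\mathcal J=\{1,\dots,J\}$. Group the OTUs into a measurable partition $A_1,\dots,A_L$ with $g_l=G(A_l)>0$. A *table* is a $J\times L$ matrix $F$ whose rows are probability vectors. We study
$$\pi_\epsilon(F)=\Pi\big(|P^j(A_l)-F_{jl}|\le\epsilon\text{ for all }j,l\big).$$
For a real $J\times L$ array $b$, define
$$\Lambda(b)=\alpha\sum_{l=1}^Lg_l\;E\Big[\max_{j}\ b_{jl}^+\,\mathbb I\{Q(j)>0\}\Big].\tag{5}$$
The symbol $\asymp$ means that the ratio of the two sides is bounded away from zero and infinity for $\epsilon\in(0,1)$.

**Proposition 3.**

*(a) If $\phi$ is positive definite, then every table $F$, with $n$ positive entries, satisfies*
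$$\pi_\epsilon(F)\asymp\epsilon^{\gamma},\qquad\gamma=n-J+\alpha\sum_{l=1}^Lg_l\Pr\{Q(j)>0\text{ for some }j\text{ with }F_{jl}=0\}.$$

*(b) Suppose that no set is locked, and that either the vectors lie in an open half-space or any $m$ of them are linearly independent. If $L=J$ and $F$ is the identity matrix, then*
$$\pi_\epsilon(F)\asymp\epsilon^{\Lambda(a)},\qquad a_{jl}=d_j+\mathbb I\{j\ne l\}.$$

*(c) Suppose only that no set is locked, and let $D=\max_jd_j$. There is $c>0$ such that, for all tables $F$ and all $\epsilon\in(0,1)$,*
$$\pi_\epsilon(F)\ge c\,\epsilon^{(D+1)\{\alpha+JL(m+1)\}}.$$

The proof occupies Appendix S4. Part (a) uses the hypothesis of Ren et al. (2017), and it applies to their factor model with added noise. The term $n-J$ is the dimension of the smallest face of the set of tables containing $F$. The remaining term is the cost of the zeros. A group $A_l$ absent from exactly one sample contributes $\alpha g_l/2$, as it would under a Dirichlet distribution. A group absent from exactly two samples $j,j'$ contributes $\alpha g_l\{3/4-\arcsin\phi(j,j')/(2\pi)\}$, so shared zeros are more probable for similar samples.

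Part (b) measures the cost of low rank. By (5), its exponent lies between $\alpha D/2$ and $\alpha(D+1)$. For $J$ distinct vectors in an open half-plane, $D=\lceil J/2\rceil-1$, and the exponent grows linearly in $J$. For distinct vectors on a small circle of the sphere in $\mathbb R^3$, $D=0$, and the exponent is at most $\alpha$ for every $J$.

**Remark.** Suppose $L\ge J$, and that equally many reads are drawn from each sample and recorded by group. As the number of reads grows, the posterior is consistent at every table if and only if no set is locked. Indeed, the Kullback–Leibler divergence from $F$ is continuous at $F$. Part (c) therefore gives positive mass to all Kullback–Leibler neighborhoods, which implies consistency by Schwartz (1965). If some set is locked, (3) exhibits a table with a neighborhood of zero prior probability, and hence of zero posterior probability.

## 5 Conclusion

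Whether the latent factor prior has full weak support depends only on the nonnegative linear relations among the sample vectors. For finitely many samples, the peeling procedure (4) decides the question. Under the assumptions of Proposition 3(b), it also determines the order of the prior mass near completely separated communities.

Some questions are left open. We have not characterized uniform support for kernels of infinite rank whose vectors lie in no open half-space. For singular kernels our exact exponent concerns the identity table, and for other tables we have only a lower bound. Proposition 3 is limited to Dirichlet marginals.

## Appendices

## S1 Proof of Proposition 1

Let $\mathcal E=\{t\mapsto\langle x,Y^t\rangle:x\in\mathcal H\}$, the reproducing kernel Hilbert space of $\phi$. We use two standard facts about Gaussian processes with continuous paths: $E\|Q\|_\infty^2<\infty$, and the support of $Q$ in the uniform norm is the closure of $\mathcal E$ (van der Vaart and van Zanten, 2008).

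The first fact and $\int\sigma\,\nu(d\sigma)<\infty$ show that the series in (1) converges uniformly in $t$. Finitely many sets $\{\phi(\cdot,t_k)>1/2\}$ cover $\mathcal J$. Since $\nu$ has infinite mass, almost surely each $\phi(\cdot,t_k)$ is within $1/4$ of some $Q_i$. Thus $\min_tM^t(\mathcal Z)>0$ and $t\mapsto P^t$ is continuous.

### S1.1 The implications (d) ⇒ (a) ⇒ (b) ⇒ (c)

A family of distributions indexed by a finite subset of $\mathcal J$ extends to a continuous family by a partition of unity. Hence (d) implies (a).

Suppose $Y^t=\sum_{s\in W\setminus\{t\}}c_{ts}Y^s$ with $c_{ts}\ge0$ and $\sum_sc_{ts}\le\kappa$. Almost surely every $Q_i$ satisfies the same linear relation. By Cauchy–Schwarz, $Q_i(t)^{+2}\le\kappa\sum_sc_{ts}Q_i(s)^{+2}$. Summing over the atoms in a set $A$ gives
$$M^t(A)\le\kappa^2\max_{s\in W\setminus\{t\}}M^s(A).\tag{S1}$$

Now let $W$ be locked, let the sets $A_t$ be disjoint, and put $p=\min_{t\in W}P^t(A_t)$. If $t$ maximizes $M^t(\mathcal Z)$ over $W$, then (S1) yields
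$$p\le P^t(A_t)\le\kappa^2\max_{s\in W\setminus\{t\}}P^s(A_t)\le\kappa^2(1-p).$$
This proves (3). As $\mathcal Z$ is infinite, the $A_t$ can be chosen open and nonempty. The families violating (3) then form a nonempty weakly open set of prior probability zero. Hence (a) implies (b).

Two indices with equal vectors form a locked set. If $W$ is not locked, Farkas' lemma gives an $x$ in the span of its vectors with $\langle x,Y^t\rangle>0$ for exactly one $t\in W$, so $W$ is not positively 2-spanning. Hence (b) implies (c).

### S1.2 Reduction to an approximation problem

The first lemma uses the usual device of fixing finitely many atoms and making the rest small, as in Barrientos et al. (2012) and Ren et al. (2017).

**Lemma S1.** *Let $q_1,\dots,q_n\in\mathcal E$ satisfy $\max_kq_k>0$ on $\mathcal J$, and let $z_1,\dots,z_n\in\mathcal Z$. Every uniform neighborhood of the family*
$$t\mapsto\sum_kq_k(t)^{+2}\delta_{z_k}\Big/\sum_kq_k(t)^{+2}$$
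*has positive prior probability.*

*Proof.* Given $\delta>0$, Markov's inequality provides $\tau\in(0,1/4)$ such that $\sum_{\sigma_i\le\tau}\sigma_i\|Q_i\|_\infty^2\le\delta$ with probability at least $1/2$. The points with $\sigma_i>\tau$ form an independent Poisson process of finite intensity. With positive probability it has exactly $n$ points, the $k$th within $\delta$ of $(1/2,\sqrt2q_k,z_k)$ in each coordinate.

On both events, $M^t$ is within $O(\delta)$ of $\sum_kq_k(t)^{+2}\delta_{z_k}$ in the bounded Lipschitz norm, uniformly in $t$. The total mass of the latter measure is bounded away from zero, so the normalized measures are also within $O(\delta)$ as $\delta\to0$. ∎

Fix $r>0$. A *list* is a finite family of pairs $(q_k,t_k)\in\mathcal E\times\mathcal J$. To a list we attach the continuous functions
$$N(t)=\max_kq_k(t)^+,\qquad B(t)=\sum_k\{\rho(t,t_k)-r\}^+\,q_k(t)^{+2}.$$
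A closed set $S\subset\mathcal J$ is *resolvable* if for every $\epsilon>0$ some list has $B<\epsilon N^2$ on $S$. This inequality forces $N>0$ on $S$. The empty set is resolvable.

**Lemma S2.** *If $\mathcal J$ is resolvable for every $r>0$, the prior has full uniform support.*

*Proof.* Take a list with $B<rN^2$ on $\mathcal J$, and put $w_k=q_k^{+2}/\sum_iq_i^{+2}$. Then $\sum_kw_k(t)\rho(t,t_k)\le2r$, so the indices with $\rho(t,t_k)>\sqrt r$ have total weight at most $2\sqrt r$. For a continuous family $(F^t)$, it follows that
$$d_{BL}\Big(F^t,\sum_kw_k(t)F^{t_k}\Big)\le\sup_{\rho(s,s')\le\sqrt r}d_{BL}(F^s,F^{s'})+4\sqrt r .$$
The right side tends to zero with $r$. Approximate each $F^{t_k}$ by a finitely supported distribution $\sum_lp_{kl}\delta_{z_{kl}}$, and apply Lemma S1 to the functions $\sqrt{p_{kl}}\,q_k$ and the points $z_{kl}$. ∎

### S1.3 Constructing resolvable sets

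We combine lists on widely separated scales, so that earlier functions take priority over later ones. This imitates a decision list (Rivest, 1987).

**Lemma S3.** *Let $t\mapsto Y^t$ be one-to-one and let $S\subset\mathcal J$ be closed. Each of the following conditions implies that $S$ is resolvable.*

*(i) For every $\epsilon>0$ there is a list with $B\le\epsilon N^2$ on $S$ and with $S\cap\{N=0\}$ resolvable.*

*(ii) For some $q\in\mathcal E$, the set $S\cap\{q>0\}$ lies in a ball of radius $r$, and $S\cap\{q\le0\}$ is resolvable.*

*(iii) Some $q_0\in\mathcal E$ is strictly positive on $S$.*

*(iv) Some $q_0\in\mathcal E$ is nonnegative on $S$, and $S\cap\{q_0=0\}$ is resolvable.*

*Proof.* (i) Let $N_1,B_1$ belong to the given list. Choose a second list with $B_2<\epsilon N_2^2$ on $S\cap\{N_1=0\}$. Multiply its functions by $\lambda>0$ and merge the two lists, so that
$$N=\max(N_1,\lambda N_2),\qquad B=B_1+\lambda^2B_2.$$
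On $S\cap\{B_2<\epsilon N_2^2\}$ we have $B<2\epsilon N^2$ for every $\lambda$. The rest of $S$ is compact and $N_1$ is positive on it, so the same inequality holds there for small $\lambda$.

(ii) Pair $q$ with the center of the ball. This list has $B=0$ on $S$, and (i) applies.

(iii) The map $u_t=Y^t/q_0(t)$ is continuous and one-to-one on the compact set $S$. Choose $\delta>0$ such that $\|u_s-u_t\|^2<3\delta$ implies $\rho(s,t)<r$. For $s\in S$, define $q_s\in\mathcal E$ by
$$q_s(t)=\langle u_s,Y^t\rangle-(\|u_s\|^2-\delta)\,q_0(t).$$
For $t\in S$, we have $q_s(t)>0$ exactly when $\langle u_s,u_t\rangle>\|u_s\|^2-\delta$. The relatively open set
$$O_s=\{t\in S:\ q_s(t)>0,\ \|u_t\|^2<\|u_s\|^2+\delta\}$$
contains $s$. Take a finite cover $O_{s_1},\dots,O_{s_n}$, ordered so that $\|u_{s_k}\|$ is nonincreasing.

Given $t\in S$, let $k$ be the first index with $q_{s_k}(t)>0$. Then $t\in O_{s_{k'}}$ for some $k'\ge k$, so $\|u_t\|^2<\|u_{s_k}\|^2+\delta$. Consequently
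$$\|u_t-u_{s_k}\|^2=\|u_t\|^2+\|u_{s_k}\|^2-2\langle u_{s_k},u_t\rangle<3\delta,$$
and $\rho(t,s_k)<r$. Put $S_k=S\cap\{q_{s_1}\le0,\dots,q_{s_k}\le0\}$. The set $S_n$ is empty, and (ii) shows in turn that $S_{n-1},\dots,S_0=S$ are resolvable.

(iv) Choose a list with $B<\epsilon N^2$ on $S\cap\{q_0=0\}$. The function $q_0$ is positive on the compact set $K=S\cap\{B\ge\epsilon N^2\}$, so $Rq_0\ge N$ on $K$ for some $R>0$. Replace each function $q_k$ of the list by $q_k-Rq_0$, and write $N_1,B_1$ for the new list. On $S$ we have $N_1=(N-Rq_0)^+$. Since $q_k\le N$ and $q_0\ge0$,
$$(q_k-Rq_0)^+\le q_k^+\,N_1/N\qquad\text{on }S\cap\{N>0\}.$$
Hence $B_1\le\epsilon N_1^2$ on $S\setminus K$, while both sides vanish on $K$.

On $S\cap\{q_0=0\}$ we have $N_1=N>0$. Thus $q_0$ is strictly positive on $S\cap\{N_1=0\}$, and that set is resolvable by (iii). Now apply (i). ∎

### S1.4 The implications (c) ⇒ (d) and (c) ⇒ (a)

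If the vectors are distinct and lie in an open half-space, Lemmas S3(iii) and S2 give (d).

Assume now (c) and $m<\infty$, and fix $r$. We show that every closed $S\subset\mathcal J$ is resolvable, by induction on the dimension of $V=\mathrm{span}\{Y^t:t\in S\}$. In dimension zero, $S$ is empty.

In positive dimension, some unit vector $x\in V$ has $\langle x,Y^t\rangle>0$ for at most one $t\in S$. Otherwise the open sets
$$\{x:\langle x,Y^s\rangle>0,\ \langle x,Y^t\rangle>0\},\qquad s\neq t\text{ in }S,$$
would cover the unit sphere of $V$. The indices occurring in a finite subcover would then be positively 2-spanning, contrary to (c).

Put $q(t)=\langle x,Y^t\rangle$. The vectors indexed by $S\cap\{q=0\}$ span a proper subspace of $V$, so this set is resolvable by induction. Lemma S3(iv) with $q_0=-q$ shows that $S\cap\{q\le0\}$ is resolvable. At most one point of $S$ remains, so $S$ is resolvable by Lemma S3(ii). This completes the induction, and Lemma S2 gives (d).

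For a kernel of arbitrary rank, the result just proved applies to each finite subset of $\mathcal J$. Thus (c) always implies (a). ∎

## S2 Proof of Corollary 1

(a) The vectors are distinct. Choose finitely many $t_k$ such that the sets $\{\phi(\cdot,t_k)>0\}$ cover $\mathcal J$. Then $x=\sum_kY^{t_k}$ has positive inner product with every $Y^t$, and Section S1.4 applies.

(b) For $t\in[0,1]^p$, the vectors $Y^t=(1,t)/\|(1,t)\|$ satisfy (a) and have rank $p+1$. Restricting the case $p=1$ to a finite set proves the first claim. Conversely, full support requires a continuous injection of $[0,1]^p$ into the unit sphere of $\mathbb R^m$. Invariance of domain gives $m-1\ge p$.

(c) Let $W$ be positively 2-spanning, with span of dimension $k$. Choose $k-1$ linearly independent members, and a nonzero $x$ in the span orthogonal to them. Applying the definition to $x$ and to $-x$ gives four further members. Hence $J-m\ge|W|-k\ge3$, and the first claim follows from Proposition 1. For the second, adjoin to a regular pentagon $J-5$ orthonormal vectors orthogonal to its plane.

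(d) By Wendel (1962), $J$ independent uniform vectors lie in an open half-space with probability $w(J,m)$. The probability is the same for a closed half-space, because the vectors are almost surely in general position. This gives the lower bound.

If the support is full, $\mathcal J$ is not locked. By Farkas' lemma, some $J-1$ of the vectors then lie in a closed half-space, and a union bound gives the upper bound. By Hoeffding's inequality, $1-w(J,m)\le J^{-2}$ in the first regime and $w(J-1,m)\le J^{-2}$ in the second. ∎

## S3 Proof of Proposition 2

On $\mathcal J=\mathbb R/2\pi\mathbb Z$, let
$$\phi(s,t)=\sum_{k\ge4}c_k\cos\{\lambda_k(s-t)\},\qquad\lambda_k=k!+k,\qquad c_k\propto e^{-\lambda_k},\qquad\sum_{k\ge4}c_k=1 .$$
Note that $\lambda_4=28$ and $\lambda_{k+1}\ge4\lambda_k$.

*Strict positive definiteness.* Suppose $\sum_{i,j}a_ia_j\phi(t_i,t_j)=0$ for real $a_j$ and distinct $t_j$. Then $h(n)=\sum_ja_je^{\mathrm int_j}$ vanishes at every $\lambda_k$. By the Skolem–Mahler–Lech theorem, the zero set of a complex linear recurrence sequence is eventually periodic (Lech, 1953). Let $p$ be a period for the zero set of $h$. Since $\lambda_k\equiv k\pmod p$ for $k\ge p$, the sequence $h$ vanishes for all large $n$. A Vandermonde determinant gives $a=0$. No set is therefore locked, and the weak support is full.

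*A constraint on the paths.* Almost surely, every $Q_i$ belongs to the linear space $\mathcal V$ of functions
$$q(t)=\sum_kr_k\cos(\lambda_kt-\theta_k),\qquad r_k\ge0,\quad\sum_kr_k<\infty .$$
We use the classical nested interval argument for lacunary series (see Zygmund, 1959). A closed interval of length $8\pi/(3\lambda_k)$ contains a closed interval of length $2\pi/(3\lambda_k)\ge8\pi/(3\lambda_{k+1})$ on which the $k$th cosine is at least $1/2$. Hence every closed arc $I$ of length one contains a point where all the cosines are at least $1/2$. It follows that $q(t)\le2\max_Iq$ for all $q\in\mathcal V$ and all $t$.

By the Hahn–Banach theorem, $q\mapsto q(t)/2$ extends to a linear functional on $C(\mathcal J)$ dominated by $q\mapsto\max_Iq$. Such a functional is integration against a probability measure $\mu$ on $I$. Jensen's inequality gives $q(t)^{+2}\le4\int q^{+2}d\mu$ on $\mathcal V$, and therefore $M^t\le4\int M^s\mu(ds)$. If $t^*$ maximizes $M^t(\mathcal Z)$, we obtain
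$$\int f\,dP^{t^*}\le4\max_{s\in I}\int f\,dP^s$$
for every such arc $I$ and every bounded continuous $f\ge0$.

Take disjoint closed arcs $I_0,I_1$ of length one, and a Lipschitz function $f:\mathcal Z\to[0,1]$ with $f(z_0)=0$ and $f(z_1)=1$ at two points $z_0,z_1$. Adding the inequalities for $f$ and $1-f$ gives, almost surely,
$$\max_{s\in I_0}\int f\,dP^s+\max_{s\in I_1}\int(1-f)\,dP^s\ge\frac14 .$$
A continuous family equal to $\delta_{z_0}$ on $I_0$ and to $\delta_{z_1}$ on $I_1$ thus has a uniform neighborhood of probability zero. ∎

## S4 Proof of Proposition 3

Write
$$M_{jl}=M^j(A_l),\qquad\bar M=\sum_{j,l}M_{jl},\qquad U_b=\sum_{j,l}e^{b_{jl}}M_{jl},\qquad\eta=\frac1{4J}.$$
The positive constants $c,C,K$ may change from line to line, but never depend on $\epsilon$ or $b$. It suffices to treat small $\epsilon$. In a lower bound it also suffices to reach accuracy $C\epsilon$, since $\epsilon$ can then be replaced by $\epsilon/C$.

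The function $\Lambda$ is monotone, positively homogeneous and $\alpha$-Lipschitz in the maximum norm. The measure $\nu(d\sigma)-\alpha\,d\sigma/\sigma$ is finite on $(0,1)$. The eigenvalues of the Gram matrix are at most $J$.

### S4.1 Two estimates

The first estimate uses exponential tilting, which is familiar from the posterior analysis of normalized random measures (James et al., 2009). Let $\Pi_b$ be the law of the point process with density proportional to $e^{-U_b}$ with respect to $\Pi$. Its Laplace functional shows that it is again Poisson. On $\{Z\in A_l\}$, the intensity is multiplied by $e^{-\sigma w_l}$, where $w_l=\sum_je^{b_{jl}}Q(j)^{+2}$.

**Lemma S4.** *For every kernel and all real arrays $b$,*
$$c\,e^{-\Lambda(b)}\le E\,e^{-U_b}\le E\,e^{-U_b+\eta\bar M}\le C\,e^{-\Lambda(b)} .$$
*Moreover, the mean of $U_b$ under $\Pi_b$ is at most $C$.*

*Proof.* Uniformly in $w\ge0$, we have $\int(1-e^{-\sigma w})\,\nu(d\sigma)=\alpha\log(1+w)+O(1)$. Also
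$$\Big|\log(1+w_l)-\max_jb_{jl}^+\,\mathbb I\{Q(j)>0\}\Big|\le\log(J+1)+\sum_j|\log Q(j)^2|,$$
and the right side is integrable. The exponential formula for Poisson processes gives $-\log Ee^{-U_b}=\Lambda(b)+O(1)$.

Inserting the factor $e^{\eta\bar M}$ increases the logarithm of the expectation by at most
$$E\int\big(e^{\eta\sigma|Q|^2}-1\big)\,\nu(d\sigma)\le E\big(e^{\eta|Q|^2}-1\big)\int\sigma\,\nu(d\sigma)<\infty,$$
where $|Q|$ is the Euclidean norm. Finally, the tilted mean is $\sum_lg_lE\int\sigma w_le^{-\sigma w_l}\nu(d\sigma)$, and $\int_0^1we^{-\sigma w}(1-\sigma)^{-1/2}d\sigma$ is bounded in $w$. ∎

For every event $\Omega$ and every $x\ge0$, Lemma S4 implies
$$\Pi(\Omega)\ge c\,e^{-\Lambda(b)}\,\Pi_b(\Omega),\tag{S2}$$
$$\Pi\big(M_{jl}\le e^{-b_{jl}}\text{ for all }j,l,\ \ \bar M\ge x\big)\le C\,e^{-\Lambda(b)-\eta x}.\tag{S3}$$

The second estimate shows that the masses cannot concentrate on short intervals.

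**Lemma S5.** *Let $\phi$ be positive definite and let $\mathcal P$ be a set of pairs $(j,l)$. Uniformly over arrays $b$ and intervals $I_{jl}$,*
$$E\Big[e^{-U_b+\eta\bar M}\prod_{(j,l)\in\mathcal P}M_{jl}\,\mathbb I\{M_{jl}\in I_{jl}\}\Big]\le C\,e^{-\Lambda(b)}\prod_{(j,l)\in\mathcal P}|I_{jl}| .$$

*Proof.* Put $\omega(x)=\min(x,1/x)^{1/2}$. Then $\omega\le1$ and $\sup_{y>0}\int\omega(y/\sigma)\,\nu(d\sigma)<\infty$. Furthermore,
$$\omega(s/\sigma)\le(y/s)^{1/2}\,\omega(y/\sigma)\qquad\text{for }0<s\le y .$$

*A one-dimensional bound.* Let $\xi_k=\sigma_k\zeta_k^{+2}$ for $k=1,\dots,h$, where $h\le J$ and the $\zeta_k$ are independent $N(0,2J)$ variables. We claim that, uniformly in the $\sigma_k$,
$$E\big[\xi_1\,\mathbb I\{\xi_1+\dots+\xi_h\in I\}\big]\le C\int_{I\cap(0,\infty)}\omega(y/\sigma_1)\,dy.\tag{S4}$$
On $(0,\infty)$, the density of $\xi_k$ is $f_k(s)=(16\pi J\sigma_ks)^{-1/2}e^{-s/(4J\sigma_k)}$, so $sf_k(s)\le C\omega(s/\sigma_k)$. When the sum equals $y>0$, some $\xi_k$ lies in $[y/J,y]$. For each $k$, we bound the contribution of this case to the integrand by conditioning on the other variables. For $k=1$ it is at most
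$$\sup_{y/J\le s\le y}sf_1(s)\le C\omega(y/\sigma_1).$$
For $k\ne1$ it is at most
$$\sup_{s\ge y/J}f_k(s)\;E[\xi_1\mathbb I\{\xi_1\le y\}]\le\frac Cy\int_0^y(y/s)^{1/2}\,\omega(y/\sigma_1)\,ds\le C\omega(y/\sigma_1).$$
This proves (S4).

*Expansion over atoms.* Write each factor $M_{jl}$ in the lemma as a sum over the Poisson points, and group the pairs $(j,l)$ that use the same point. This gives one term for each partition of $\mathcal P$ into blocks, in which each block $k$ lies within a single column $l_k$. Let $k(j,l)$ be the block containing $(j,l)$.

We apply the multivariate Mecke formula (Last and Penrose, 2018, Theorem 4.4). It replaces the expected sum over distinct points by an integral against the product intensity, with those points added to the process. Thus one point $(\sigma_k,Q_k,Z_k)$ with $Z_k\in A_{l_k}$ is added for each block.

Adding these points multiplies $e^{-U_b+\eta\bar M}$ by at most $\prod_ke^{\eta|Q_k|^2}$. The density of $Q_k$ at $q$ is at most $Ce^{-|q|^2/(2J)}$. Its product with $e^{\eta|q|^2}$ is therefore at most a constant times the density of $J$ independent $N(0,2J)$ variables $\zeta_{kj}$. With $\xi_{kj}=\sigma_k\zeta_{kj}^{+2}$, the term of the given partition is at most
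$$C\,E\bigg[e^{-U_b+\eta\bar M}\int\prod_{(j,l)\in\mathcal P}E_\zeta\Big[\xi_{k(j,l),j}\ \mathbb I\Big\{\sum_{k:\,l_k=l}\xi_{kj}\in I_{jl}-M_{jl}\Big\}\Big]\prod_k\nu(d\sigma_k)\bigg].$$
The expectation over $\zeta$ factorizes because different pairs $(j,l)$ involve disjoint sets of variables.

Each column has at most $J$ blocks, so (S4) bounds each factor by an integral in a variable $y_{jl}$ over a set of length at most $|I_{jl}|$. Fix these variables and integrate over the $\sigma_k$ first. In each block, keep one factor $\omega(y_{jl}/\sigma_k)$ and bound the others by one. The integral over the $\sigma_k$ is then at most $C$. The term is consequently at most $C\,E[e^{-U_b+\eta\bar M}]\prod|I_{jl}|$, and Lemma S4 completes the proof. ∎

### S4.2 Proof of part (a)

Let $\mathcal P=\{(j,l):F_{jl}>0\}$ and $a_{jl}=\mathbb I\{F_{jl}=0\}$, so that $\gamma=n-J+\Lambda(a)$. Let $F_*$ be the smallest positive entry of $F$, and assume $\epsilon<F_*/2$.

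*Lower bound.* Take $b=a\log(1/\epsilon)$. For $(j,l)\in\mathcal P$, consider the region
$$\{1/4<\sigma<1/2,\quad Q(j)>0,\quad Q(k)<0\text{ for all }k\ne j,\quad Z\in A_l\}.$$
These regions are disjoint. On each of them the tilted intensity is finite, nonzero and independent of $\epsilon$. By Lemma S4, Markov's inequality and independence, the following event has $\Pi_b$-probability at least $c$: each region contains exactly one point, and the points outside the regions contribute at most $K$ to $U_b$.

Condition on this event and on the outside points. For $(j,l)\notin\mathcal P$, we have $M_{jl}\le K\epsilon$. For $(j,l)\in\mathcal P$, the mass $M_{jl}$ is a constant in $[0,K]$ plus the weight $\sigma Q(j)^2$ of the point in the corresponding region. These $n$ weights are independent, with continuous positive densities on $(0,\infty)$ that do not depend on $\epsilon$. Put $K'=2(K+1)/F_*$. The conditional density of $(M_{jl})_{\mathcal P}$ is then at least $c$ on $[K+1,2K']^n$.

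This cube contains all vectors $(y_jp_{jl})_{\mathcal P}$, where $y_j\in[K',2K']$ and $p$ is a table within $\epsilon$ of $F$ with the same zeros. These vectors fill a volume of at least $c\epsilon^{n-J}$. Each of them gives $|P^j(A_l)-F_{jl}|\le C\epsilon$ for all $j,l$. The lower bound follows from (S2).

*Upper bound.* For $v\in(\epsilon\mathbb Z)^J$, let $\Omega_v$ be the part of the event defining $\pi_\epsilon(F)$ on which $e^{-v_j}\le M^j(\mathcal Z)<e^{\epsilon-v_j}$ for all $j$. Put $b_{jl}=v_j+a_{jl}\log(1/\epsilon)$. On $\Omega_v$ we have $U_b\le2JL$ and $\bar M\ge\sum_je^{-v_j}$. For $(j,l)\in\mathcal P$, we also have $e^{v_j}M_{jl}\ge F_*/2$, and $M_{jl}$ lies in a deterministic interval of length at most $C\epsilon e^{-v_j}$. Lemma S5 yields
$$\Pi(\Omega_v)\le C\epsilon^n\exp\Big\{-\Lambda(b)-\eta\sum_je^{-v_j}\Big\}.$$

For each $j$, there is positive probability that $Q(j)$ is the only positive coordinate of $Q$. Together with the Lipschitz property of $\Lambda$, this gives
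$$\Lambda(b)\ge\Lambda(a)\log(1/\epsilon)+c\sum_jv_j^+-\alpha\sum_jv_j^- .$$
Summing over $v$, we obtain
$$\pi_\epsilon(F)\le C\epsilon^{n+\Lambda(a)}\Big(\sum_{u\in\epsilon\mathbb Z}\exp\{-cu^++\alpha u^--\eta e^{-u}\}\Big)^J\le C\epsilon^{n+\Lambda(a)-J},$$
because the summand decays at least exponentially in $|u|$. ∎

### S4.3 Proof of part (b)

By (4) and Farkas' lemma, there are vectors $x_l\in\mathbb R^m$ with
$$\langle x_l,Y^l\rangle=1,\qquad\langle x_l,Y^j\rangle\le0\quad\text{whenever }j\ne l\text{ and }d_j\ge d_l.\tag{S5}$$

*Lower bound.* The vectors $Y^j$ orthogonal to $x_l$ lie in an open half-space. This holds either by assumption, or because there are at most $m-1$ of them and they are linearly independent. A small perturbation of $x_l$ therefore makes the inequalities in (S5) strict. After rescaling, we find a bounded open ball $O_l$ on which $\langle x,Y^l\rangle>1$, and $\langle x,Y^j\rangle<0$ for all $j\ne l$ with $d_j\ge d_l$.

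Take $b=a\log(1/\epsilon)$, and consider the disjoint regions
$$\{\epsilon^{d_l}/4<\sigma<\epsilon^{d_l}/2,\quad X\in O_l,\quad Z\in A_l\},\qquad l=1,\dots,J .$$
In the $l$th region, $Q(j)>0$ only if $j=l$ or $d_j<d_l$. In either case $a_{jl}\le d_l$, so $\sigma w_l\le C$. The tilted intensity of each region thus lies between $c$ and $C$.

As in part (a), with $\Pi_b$-probability at least $c$, each region contains exactly one point and $U_b\le K$. Then $M_{jj}\ge\epsilon^{d_j}/4$, while $M_{jl}\le K\epsilon^{d_j+1}$ for $l\ne j$. Hence $P^j(A_j)\ge1-C\epsilon$ for all $j$, and (S2) gives the lower bound.

*Upper bound.* Let $\epsilon\le1/2$ and $\mu_k=\max_{j\in W_k}M^j(\mathcal Z)$. On the event defining $\pi_\epsilon(F)$, inequality (S1) gives, for $l\in W_{k+1}$,
$$\tfrac12M^l(\mathcal Z)\le M_{ll}\le C\max_{j\in W_k\setminus\{l\}}M_{jl}\le C\epsilon\mu_k .$$
Thus $\mu_{k+1}\le C\epsilon\mu_k$. Iterating, $M_{jl}\le K\epsilon^{a_{jl}}\bar M$ for all $j,l$, with $K\ge1$. On $\{h-1\le\bar M<h\}$, apply (S3) with $b_{jl}=a_{jl}\log(1/\epsilon)-\log(Kh)$. This gives
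$$\pi_\epsilon(F)\le C\epsilon^{\Lambda(a)}\sum_{h\ge1}(Kh)^\alpha e^{-\eta(h-1)}\le C\epsilon^{\Lambda(a)}.\qquad∎$$

### S4.4 Proof of part (c)

The vectors in (S5) exist whenever no set is locked. For each pair $(j,l)$, consider a point with
$$\sigma=1/2,\qquad X=(2F_{jl}\epsilon^{d_j})^{1/2}x_j,\qquad Z\in A_l .$$
By (S5), these $JL$ points contribute $F_{kl}\epsilon^{d_k}+O(\epsilon^{d_k+1})$ to $M_{kl}$, uniformly in $F$.

Put $\delta=\epsilon^{D+1}$. Consider the event that exactly $JL$ Poisson points have $\sigma>\delta$, and that they can be matched with the points above, with labels in the prescribed sets and with $\sigma$ and $X$ within $\delta$ of the prescribed values. These values are bounded uniformly in $F$ and $\epsilon$, so the event has probability at least
$$c\,e^{-\nu((\delta,1))}\,\delta^{JL(m+1)}\ge c\,\delta^{\alpha+JL(m+1)} .$$
Independently, with probability at least $1/2$, the points with $\sigma\le\delta$ contribute at most $C\delta$ to $\bar M$. On both events, $M_{kl}=\epsilon^{d_k}\{F_{kl}+O(\epsilon)\}$. Hence $P^k(A_l)=F_{kl}+O(\epsilon)$, with constants independent of $F$. ∎
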